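\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}

\title{Subquadratic Convergence of Hegselmann--Krause Dynamics\\ on a Fixed Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hegselmann--Krause (HK) model with a distance-dependent weight $f$, for $n$ agents with scalar opinions in a fixed interval and a fixed confidence radius. Chatterjee, Sarwate and Vishwanath proved convergence in $O(n^2)$ steps in this setting when $f$ is positive, non-increasing and equal to $1$ near the origin, and $xf(x)$ is non-decreasing. We show that if the slope of $xf(x)$ is also bounded away from zero, then $O(n^{2-c})$ steps suffice, where $c>0$ depends on the ratio of the interval's length to the radius. For the original HK model we obtain $O(n^{11/6})$, and on intervals at least nine radii long we construct profiles that need $\Omega(n^{5/4})$ steps. The slope condition cannot simply be dropped: there is a weight, with $xf(x)$ constant on an interval, for which the quadratic bound is attained.
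\end{abstract}

\section{Introduction}
Models of opinion formation describe how agreement or division arises from local interactions. In the Hegselmann--Krause (HK) model~\cite{HK}, each agent repeatedly moves to the average of the opinions within distance $\gamma$ of its own. Chatterjee, Sarwate and Vishwanath~\cite{CSV} generalized this rule by letting an agent discount a neighbor at distance $x$ by a factor $f(x)$. A basic question about either model is how long the opinions take to stop changing.

In this paper we consider the regime in which the opinion interval and $\gamma$ are fixed and the number of agents $n$ grows. This is the regime of the convergence theorem in~\cite{CSV}, whose proof treats the initial spread as a constant. That theorem bounds the convergence time by $O(n^2)$ for the smallest opinion and by $O(n^3)$ for the whole system, and it states a lower bound of $\Omega(n)$. Its corollary brings the whole system down to $O(n^2/\gamma)$. The quadratic bound reflects the fact that an extreme opinion can move as slowly as $1/n^2$ per step.

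Our first contribution is to show that such slow motion cannot be kept up over a constant distance, provided that $xf(x)$ has slope bounded away from zero. The system then converges in $O(n^{2-c})$ steps, with $c$ depending on the length of the interval in units of $\gamma$. For $f\equiv1$ it converges in $O(n^{11/6})$ steps. The reason is arithmetic. In a slow state, a large group of agents is tied to the others only by edges of length almost exactly $\gamma$, so the force on it is almost an integer multiple of $\gamma f(\gamma)$. This confines the slow states of a trajectory to a few narrow windows, each of which is soon left.

Our second contribution is a pair of slow examples. One shows that the worst-case time of the original model on a fixed interval of length at least $9\gamma$ is $\Omega(n^{5/4})$. The other shows that the quadratic bound cannot be improved under the assumptions of~\cite{CSV} alone.

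\subsection{Related Work}
For the original model on the line, finite-time convergence is treated by Blondel et al.~\cite{BHT}. Bhattacharyya et al.~\cite{BBCN} and Mohajer and Touri~\cite{MT} proved an $O(n^3)$ bound for arbitrary spread, and the argument of~\cite{BBCN} gives $O(n^2)$ for fixed spread. Wedin and Hegarty~\cite{WH} found profiles needing $\Omega(n^2)$ steps, and Ye and Goel~\cite{YG} recently reached $\Omega(n^3)$. Both constructions have spread of order $n\gamma$. For fixed spread we know of no earlier subquadratic upper bound or superlinear lower bound, even when $f\equiv1$.

We use several known ideas. The energy function goes back to Roozbehani et al.~\cite{RMF}, and versions for general kernels appear in work on blurring mean shift~\cite{YT}. Martinsson~\cite{M} split it into an edge part and a count of non-edges to prove an $O(n^4)$ bound in every dimension. Order preservation under non-uniform weights is studied in~\cite{H,CSV}. Our examples use the heavy endpoints of~\cite{WH}. From~\cite{YG} we note two closely related ideas: the tension next to a heavy endpoint must stay in a narrow window, and it can be kept there by forming new edges in succession. Their edges form at $\Theta(n)$ sites along a chain, whereas ours form inside one tight group of agents.

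\section{Speeding up the convergence bound}

\paragraph*{Notation.} We rescale so that $\gamma=1$, and take $\mathbf{x}(0)\in[0,L]^n$. Let $\N_i=\{j:|x_j-x_i|\le1\}$ and $d_i=|\N_i|$. The time is omitted when it is clear. An \emph{edge} is a pair of distinct agents that are neighbors, and its \emph{length} is their distance. A \emph{cluster} is a maximal set of agents with the same opinion.

Let $f:[0,1]\to[0,1]$ be non-increasing and put $g(x)=xf(|x|)$. The dynamics of~\cite{CSV} are
\[
x_i(t+1)=x_i(t)+v_i(t),\qquad d_iv_i=p_i:=\sum_{j\in\N_i}g(x_j-x_i).
\]
The original model is $f\equiv1$. Let $T_f(n,L)$ be the supremum, over $\mathbf{x}(0)\in[0,L]^n$, of the first time after which no opinion changes. In this section, constants depend only on $f$ and $L$. The assumptions of~\cite{CSV} are:
\begin{enumerate}
\item[(i)] $f=1$ on $[0,\epsilon]$ for some $\epsilon>0$;
\item[(ii)] $f(1)>0$;
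\item[(iii)] $g$ is non-decreasing.
\end{enumerate}
They are in force throughout. Since $f$ is non-increasing, they make $g$ $1$-Lipschitz. We will also use a strict form of (iii):
\begin{enumerate}
\item[(iii$'$)] for some $\kappa>0$, we have $g(y)-g(x)\ge\kappa(y-x)$ whenever $0\le x\le y\le1$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Fix $L>0$.
\begin{enumerate}
\item[(a)] If $f$ satisfies (i), (ii) and (iii$'$), then $T_f(n,L)=O(n^{2-c})$ with $c=1/(32L+80)$.
\item[(b)] If $f\equiv1$, then $T_f(n,L)=O(n^{11/6})$.
\end{enumerate}
\end{theorem}

The proof needs several lemmas. The first is known~\cite{CSV}. Label the agents so that $x_1(0)\le\dots\le x_n(0)$.

\begin{lemma}\label{lem:order}
The order of the opinions is preserved, $x_1$ is non-decreasing, and $x_n$ is non-increasing. Clusters never split, and a gap larger than $1$ between consecutive agents never shrinks.
\end{lemma}
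\begin{proof}
Extend $g$ by constants outside $[-1,1]$. Then $x+g(y-x)$ lies between $x$ and $y$ and is non-decreasing in both. The new opinion of $i$ is the average of $x_i+g(x_j-x_i)$ over $\N_i$, an interval of indices whose endpoints are non-decreasing in $i$. All the claims follow.
\end{proof}

\subsection{Energy and quiet times}
Put $\eta=\frac12\min(\epsilon,\frac12)$. An edge is \emph{long} if its length exceeds $\eta$, and $\Lambda(t)$ is the number of long edges. An agent is \emph{inner} if it has no long edge, so at most $2\Lambda$ agents are not inner.

A \emph{knot} is the neighbor set of an inner agent. Since $3\eta\le1$, two knots that meet are equal, so there are at most $L+1$ knots. A knot has diameter at most $2\eta\le\epsilon$, so all its inner agents move to its mean. An edge leaving a knot $\cC$ has length greater than $1-\operatorname{diam}\cC$ and is therefore long. No edge passes over a knot.

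Call a time \emph{active} if the graph is connected and $\Lambda\ge1$. If the graph is connected and $\Lambda=0$, consensus follows in one step. If it is disconnected, its components evolve independently and each has spread less than $L-1$. Thus the active times form an initial segment. Splittings can be nested at most $L$ deep, so it suffices to prove the bounds of Theorem~\ref{thm:main} for the number of active times.

Define
\[
U(r)=\int_0^{\min(|r|,1)}g,\qquad E=\sum_{i<j}U(x_j-x_i),\qquad D(t)=E(t)-E(t+1),
\]
and, summing over edges with lengths $r$,
\begin{equation}\label{eq:A}
A=\sum r\,g(r)=-\sum_ip_ix_i,\qquad A\ge f(1)\sum r^2\ge f(1)\eta^2\Lambda .
\end{equation}

\begin{lemma}\label{lem:energy}
At every time and for every set $\mathcal S$ of agents,
\begin{align}
D&\ge\frac14\sum_i\sum_{j\in\N_i}(v_i+v_j)^2\ge\max_iv_i^2,\label{eq:D}\\
\sum_{i\in\mathcal S}|p_i|&\le5\Big(D\sum_{i\in\mathcal S}d_i\Big)^{1/2}.\label{eq:p}
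\end{align}
Moreover, $\Lambda=O(n\sqrt D)$ and $\sum_t\Lambda(t)=O(n^2)$.
\end{lemma}
\begin{proof}
For $i<j$ and $r=x_j-x_i$, write
\begin{equation}\label{eq:R}
U(r+v_j-v_i)-U(r)=\mathbf 1_{j\in\N_i}\Big[g(r)(v_j-v_i)+\tfrac12(v_j-v_i)^2\Big]-R_{ij}.
\end{equation}
We have $R_{ij}\ge0$. For a non-edge this holds because $U\le U(1)$. For an edge it holds because $U$ is at most the primitive of the extended $1$-Lipschitz function $g$, with equality at $r$. Let $\Sigma$ be the double sum in \eqref{eq:D}. Summing \eqref{eq:R} gives $D=\Sigma/4+\sum R_{ij}$, which proves \eqref{eq:D}.

Cut the line into half-open unit cells, and let $n_i$ be the number of agents in the cell of $i$. The pairs within cells give $\sum_in_iv_i^2\le\Sigma/2$. Hence the sum of $v_i^2$ over ordered pairs of neighbors $(i,j)$ with $n_j\le n_i$ is at most $3\Sigma/2$. Over the other pairs it is at most $\Sigma+3\Sigma$, by $v_i^2\le2(v_i+v_j)^2+2v_j^2$. So $\sum_id_iv_i^2\le22D$, and Cauchy--Schwarz gives \eqref{eq:p}. Together with \eqref{eq:A}, this gives $\Lambda=O(n\sqrt D)$.

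For the last claim, let $w_i=\sum_j\big(1-U(x_j-x_i)/U(1)\big)\in[0,d_i]$ and $Z=\sum_iw_ix_i^2\in[0,L^2n^2]$. By Cauchy--Schwarz,
\[
X:=\sum_i\sum_{j\in\N_i}|x_j-x_i||v_i|=O(\sqrt{AD}).
\]
We have $\sum_i(d_i-w_i)|v_i|=O(X)$, and \eqref{eq:R} gives $\sum_i|w_i(t+1)-w_i(t)|=O(X+D)$. Therefore
\[
Z(t+1)-Z(t)=2\sum_ip_ix_i+O(X+D)\le-A+O(D).
\]
Since $\sum_tD(t)\le E(0)\le n^2$, we get $\sum_tA(t)=O(n^2)$, and \eqref{eq:A} finishes the proof.
\end{proof}

Lemma~\ref{lem:energy} recovers the bound $O(n^2)$, so from now on we may assume that $n$ is large. For $1\le M\le n^{1/6}$, call an active time \emph{$M$-quiet} if $\Lambda\le M$ and $D\le M^2/n$. The next lemma shows that only quiet times need to be counted.

\begin{lemma}\label{lem:quiet}
Let $1\le F\le n^{1/6}$, and let $t_0$ be the first time with $\Lambda\le F$. All but $O(n^2/F)$ active times are $F$-quiet. After $t_0$ there are $O(F)$ clusters, and only $O(\sqrt F)$ if $f\equiv1$.
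\end{lemma}
\begin{proof}
The inner agents at time $t_0$ form at most $L+1$ groups, each of which has a common opinion from then on. At most $2F$ agents remain, so there are $O(F)$ clusters.

Let $f\equiv1$, and consider the agents in a cell of length $1/2$ at time $t_0$. Suppose their rightmost neighbors take $k$ values. An agent with the $s$th smallest value has at least $s-1$ long edges to its right, so $\binom k2\le F$. The same holds on the left. Both endpoints of $\N_i$ are monotone in $i$, so there are $O(\sqrt F)$ distinct neighbor sets. Agents with the same neighbor set merge.

Return to general $f$. By Lemma~\ref{lem:energy}, $O(n^2/F)$ times have $\Lambda>F$. Keep only the groups with more than $F$ agents; they cover all but $O(F)$ agents. At a time $t>t_0$ with $\Lambda\le F$ their members are inner, so two adjacent groups coincide from the next step on. Hence, except at $L$ such times at most, any two groups are coincident or non-adjacent. The pattern of coincidences changes at most $L$ times. At the remaining times, then, $E(t)$ lies in a union of at most $L+1$ intervals of length $O(nF)$. As $E$ is non-increasing, $O(n^2/F)$ of these times have $D>F^2/n$.
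\end{proof}

For a knot $\cC$, let $\Phi_\cC$ be the number of edges leaving it to the right minus the number leaving it to the left. At a quiet time, the force on every knot is nearly an integer multiple of $g(1)$.

\begin{lemma}\label{lem:knot}
At an $M$-quiet time, a knot $\cC$ with $m$ agents satisfies
\[
\operatorname{diam}\cC=O(M/m),\qquad\sum_{i\in\cC}p_i=g(1)\Phi_\cC+O(M^2/m),\qquad\sum_{i\in\cC}|p_i|=O\big((m+M)\sqrt D\big).
\]
The sum $\sum_{i\in\cC}p_i$ is within $O(MD^{1/4})$ of $g(1)\mathbb Z$. The agents outside all knots have $\sum|p_i|=O(M\sqrt D)$.
\end{lemma}
\begin{proof}
Let $\bar x$ be the mean of $\cC$. For $i\in\cC$, let $e_i$ be the part of $p_i$ that comes from outside $\cC$. Then
\begin{equation}\label{eq:offset}
x_i-\bar x=(e_i-p_i)/m .
\end{equation}
Here $|e_i|\le M$ and $|p_i|\le5\sqrt{nD}\le5M$, which bounds the diameter. At most $M$ edges leave $\cC$, each of length $1-O(M/m)$, and internal forces cancel. This gives the second estimate. The third is \eqref{eq:p} with $\sum_{\cC}d_i\le m^2+M$. The distance to $g(1)\mathbb Z$ is bounded using $\min(M^2/m,m\sqrt D)\le MD^{1/4}$. Finally, at most $2M$ agents lie outside the knots, and each has $d_i\le2M$.
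\end{proof}

We record one more inequality. If $0\le x_j-x_i\le1/2$, then at any time
\begin{equation}\label{eq:sep}
\eta\,|\N_i\triangle\N_j|\le p_j-p_i+d_i(x_j-x_i).
\end{equation}
Indeed, a common neighbor contributes at least $-(x_j-x_i)$ to $p_j-p_i$, and a member of the symmetric difference contributes at least $g(1/2)\ge\eta$.

\subsection{Non-uniform weights}
We divide the quiet times into few classes, and show that the spread hardly changes within a class.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $F=n^c$ and $\theta=F^{3/2}n^{-1/4}$, so that $FD^{1/4}\le\theta$ at $F$-quiet times. By Lemma~\ref{lem:quiet}, it suffices to show that $O(n^2/F)$ times after $t_0$ are $F$-quiet.

The \emph{type} of such a time lists the knots and, for each knot, the neighbor sets of its first agent, its last agent, and the agent following it (if any). All these are intervals made of clusters of time $t_0+1$, so there are $O(F^{8L+8})$ types. By Lemma~\ref{lem:knot}, the pairs inside knots contribute $O(F^2)$ to $E$. There are $O(F^2)$ other edges, since they join agents that are not inner. So the type determines $E$ up to $O(F^2)$. We can thus divide the times into $O(F^{8L+15})$ classes, in each of which the type is constant and $E$ varies by at most $F^{-5}$.

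Let $t<t'$ belong to one class. Throughout $[t,t']$ we have $D\le F^{-5}$, and hence $|v_i|\le F^{-5/2}$. Let $\lambda$ be a large constant. There are at most $L+1$ knots, so we can choose $B$ with $F^2\le B=O(F^2)$ such that no knot of this type has size in $(B,\lambda B]$. Call a knot \emph{large} if its size exceeds $\lambda B$. Its \emph{core} is the set of its inner agents at time $t$. Each core has at least $\lambda B/2$ agents and a common opinion after time $t$. At most $B'=(L+3)B$ agents lie outside the cores. A \emph{block} is a maximal interval of agents outside the large knots.

Let $\nu_i=|\{j\in\N_i:j>i\}|-|\{j\in\N_i:j<i\}|$ and $\tilde g(r)=g(\min(r,1))-g(1)$. The function $\tilde g$ is non-decreasing and $1$-Lipschitz, and
\begin{equation}\label{eq:split}
p_i=g(1)\nu_i+\sum_{j>i}\tilde g(x_j-x_i)-\sum_{j<i}\tilde g(x_i-x_j).
\end{equation}

\emph{Step 1: $\nu_i(t)=\nu_i(t')$ for every $i$ in a block $\cI$.}
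Call a time in $[t,t']$ \emph{clear} if no agent of $\cI$ is adjacent to a core agent. Core agents are inner at $t$ and at $t'$, so both times are clear. At a clear time, every $i\in\cI$ has $d_i\le B'$ and $|p_i|\le B'F^{-5/2}=o(1)$. If $s$ and $s+1$ are both clear, the sums in \eqref{eq:split} change by $O(B'F^{-5/2})=o(1)$ between them, so the integer $\nu_i$ does not change. This proves the claim if all times are clear.

Suppose that $s$ is not clear but $s^*=s\pm1$ is. At time $s$, all of $\cI$ is at distance at least $1-2F^{-5/2}$ from every core, and some $j\in\cI$ is adjacent to a core. If $j$ had core neighbors on one side only, then $|p_j|\ge\eta(d_j-B')-B'$ with $d_j\ge\lambda B/2$. For large $\lambda$ this gives $|v_j|\ge\eta/2$, which is impossible. So $\cI$ lies between two cores at distance at most $2$, and its diameter is $O(F^{-5/2})$ at times $s$ and $s^*$.

By \eqref{eq:sep}, all agents of $\cI$ then have the same neighbor set at time $s^*$, so $\nu_i+2i$ is constant on $\cI$. Taking for $s$ the first and the last time that is not clear, we see that $\nu_i+2i$ is constant on $\cI$ at $t$ and at $t'$. The first agent of $\cI$ follows a knot, so the type determines this constant.

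\emph{Step 2: the large knots.}
Work at time $t$ or $t'$. Cut the agents at one end of a large knot, and let $N$ edges, with lengths $r$, cross the cut. The sum of the $p_i$ to the left of the cut is
\[
Ng(1)-z,\qquad z=\sum\big(g(1)-g(r)\big)\ge0 .
\]
By Lemma~\ref{lem:knot}, $z=O(F^2/(\lambda B))$, which is at most $g(1)/2$ for large $\lambda$. By the same lemma, $Ng(1)-z$ is within $O(\theta)$ of $g(1)\mathbb Z$. Hence $z=O(\theta)$, and by (iii$'$) every edge leaving a large knot has length $1-O(\theta)$.

For the first and last agents of a large knot, the type now determines $e_i$ up to $O(\theta)$. Also $|p_i|/m\le2\sqrt D=O(\theta)$. By \eqref{eq:offset}, the diameters of the knot at $t$ and $t'$ differ by $O(\theta)$.

\emph{Step 3: the blocks.}
For $i$ in a block $\cI$, let $q_i$ be the contribution of the agents $j\in\cI$ to the two signed sums in \eqref{eq:split}. Then $\sum_\cI q_i=0$. At $t$ and $t'$, the remaining terms of those sums have total absolute value $O(\theta)$, by Step 2. Also $\sum_\cI|p_i|=O(B'\sqrt D)=O(\theta)$. With Step 1, this gives $\sum_\cI|q_i(t')-q_i(t)|=O(\theta)$.

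Let $u_i=x_i(t')-x_i(t)$ and $\omega=\max_\cI u_i-\min_\cI u_i$. Writing $r_{ij}=x_j(t)-x_i(t)$, we obtain
\[
\sum_{i<j\text{ in }\cI}\big(\tilde g(r_{ij}+u_j-u_i)-\tilde g(r_{ij})\big)(u_j-u_i)=-\sum_{i\in\cI}\big(q_i(t')-q_i(t)\big)u_i=O(\theta\omega).
\]
Every term on the left is non-negative. Consecutive agents are adjacent at both times, so by (iii$'$) the left side is at least $\kappa\sum(u_{i+1}-u_i)^2\ge\kappa\omega^2/B'$. Thus $\omega=O(F^2\theta)$.

The spread $x_n-x_1$ is the sum of $O(1)$ diameters of blocks and large knots and the gaps between them. Each gap is an edge leaving a large knot. So the spread changes by $O(F^2\theta)$ from $t$ to $t'$, and $x_1(t')-x_1(t)=O(F^2\theta)$.

\emph{Step 4: counting.}
We use the two-step drift argument of~\cite{BBCN,CSV}. At a time $s\in[t,t']$, let $k$ be the rightmost neighbor of agent $1$. If $x_k-x_1>\eta$, then $v_1\ge\eta/n$. Otherwise $k<n$ and $(k,k+1)$ is a long edge, so $x_k(s+1)\ge x_1(s)+\eta/n$. All speeds are small, so agents $1$ and $k$ are still adjacent at time $s+1$. In either case,
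\[
x_1(s+2)\ge x_1(s)+\kappa\eta/n^2 .
\]
Hence each class has $O(n^2F^2\theta)$ members. The total is $O(F^{8L+19}n^{7/4})=O(n^2/F)$, because $F^{8L+20}=n^{1/4}$.
\end{proof}

\subsection{Uniform weights}
Now let $f\equiv1$ and $F=n^{1/6}$. Two further facts are available. Agents with the same neighbor set merge, and
\begin{equation}\label{eq:integer}
2E-A\ \text{ is the number of non-adjacent pairs.}
\end{equation}
Divide the active times after $t_0$ into \emph{epochs}, the maximal intervals on which the partition into clusters is constant. By Lemma~\ref{lem:quiet} there are $O(\sqrt F)$ epochs. In this subsection, the last time of an epoch is not regarded as quiet. Distinct clusters then have distinct neighbor sets at every quiet time. In particular, each knot contains exactly one inner cluster $P$, and we write $\Phi_P$ for $\Phi_\cC$.

\begin{lemma}\label{lem:levels}
Fix an epoch and $1\le M\le F$. Over its $M$-quiet times, the number of edges takes $O(M^2)$ values. There is a constant $C_1\ge1$ such that, for each cluster $P$ with $|P|>C_1M^2$, the integer $\Phi_P$ takes at most nine values over these times.
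\end{lemma}
\begin{proof}
Call a cluster \emph{heavy} if it has more than $M$ agents. At an $M$-quiet time, the heavy clusters are inner and pairwise non-adjacent, and at most $(L+3)M$ agents lie outside them. So $O(M^2)$ edges avoid the heavy clusters. The number of edges inside heavy clusters is fixed.

Fix a heavy cluster $P$, and let $h_1<\dots<h_a$ be the clusters of its knot to its right. We show that $|P|\sum_i|h_i|$ takes $O(M^2)$ values. We also show that, if $|P|>C_1M^2$, the number of edges leaving the knot to the right takes at most three values. The left side is symmetric, so this proves the lemma.

If $a=0$, both quantities vanish. Otherwise, let $b_1<\dots<b_k$ be the clusters outside the knot that are adjacent to $h_a$. The clusters $P,h_1,\dots,h_a$ have the same leftmost neighbor, so their rightmost neighbors strictly increase. Hence $k\ge a$, and $h_1,\dots,h_{a-1}$ are adjacent to $b_1$ but not to $b_k$.

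\emph{Case 1: some $b_j$ lies in the knot of a heavy cluster $Q$.} Then $x_Q-x_P\le1+2\eta$. So every cluster between $P$ and $Q$ lies in one of their two knots, and $Q$ is the next heavy cluster. Let $a'$ of these clusters lie in the knot of $Q$. They include all the $b_j$, so $a\le k\le a'$. By symmetry, $a'\le a$. Thus $a=k$ is half the number of clusters between $P$ and $Q$, and the outside neighbors of $h_i$ are exactly $b_1,\dots,b_i$. Both quantities are determined by the epoch.

\emph{Case 2: no $b_j$ lies in such a knot.} Then each agent of each $b_j$ has $O(M)$ neighbors, and its force is $O(M^{3/2}n^{-1/2})=o(1)$ by \eqref{eq:p}. Also $x_{b_k}-x_{b_1}\le x_{h_a}-x_P=O(M/|P|)$. Apply \eqref{eq:sep} to $b_1$ and $b_k$. The size of a set is an integer, so the $o(1)$ term can be absorbed, and for a suitable $C_1$,
\[
|h_1|+\dots+|h_{a-1}|\le|\N_{b_1}\triangle\N_{b_k}|\le C_1M^2/|P|.
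\]
Either $|P|\sum_i|h_i|\le2C_1M^2$, or $h_a$ is the first cluster to the right of $P$ with more than $C_1M^2/|P|$ agents. In the latter event the sum is determined by the epoch. Finally, if $|P|>C_1M^2$, then $b_1=b_k$ and $a=k=1$. The edges leaving to the right are then those between the first two clusters after $P$.
\end{proof}

We now build a function that decreases on the whole, yet at quiet times is close to half the integer in \eqref{eq:integer}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix an epoch. Call a cluster a \emph{giant} if it has more than $C_2F^2$ agents, where $C_2\ge C_1$ is a large constant. At an $F$-quiet time, the knot $\cC$ of a giant $P$ satisfies $|\sum_\cC p_i-\Phi_P|\le0.01$ by Lemma~\ref{lem:knot}. Its agents have $d_i\le|P|+3F\le1.01|P|$. Let $\boldsymbol\Phi=(\Phi_P)$ and $W=\sum_P\Phi_P^2/|P|^2$, where $P$ ranges over the giants. Keeping in \eqref{eq:D} only the pairs inside their knots, we get
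\begin{equation}\label{eq:W}
D\ge\frac12\sum_\cC|\cC|\sum_{i\in\cC}v_i^2\ge\frac12\sum_\cC\Big(\sum_{i\in\cC}|v_i|\Big)^2\ge\frac12\Big(\frac{0.99}{1.01}\Big)^2W\ge\frac49W .
\end{equation}

Suppose the time is $M$-quiet for some $M\le F$. As $\Phi_P$ is the integer nearest to $\sum_\cC p_i$, Lemma~\ref{lem:knot} gives
\[
\sum_\cC p_i=\Phi_P+O(MD^{1/4}),\qquad\sum_\cC p_i(x_i-x_P)=O(M\sqrt D).
\]
Outside the knots of the giants there are $O(F^2)$ agents, each with $O(F^2)$ neighbors. By \eqref{eq:A} and \eqref{eq:p},
\begin{equation}\label{eq:Aapprox}
A+\sum_P\Phi_Px_P=O\big(MD^{1/4}+F^2\sqrt D\big).
\end{equation}

By Lemma~\ref{lem:levels}, the vector $\boldsymbol\Phi$ takes $O(1)$ values at the $F$-quiet times of the epoch. List them as $\boldsymbol\Phi^1,\boldsymbol\Phi^2,\dots$ so that $W_1\le W_2\le\cdots$. Let $\tau_j$ be the number of $F$-quiet times with vector $\boldsymbol\Phi^j$, and let $\tau_0$ count the other times of the epoch. Fix $j\ge1$ and define
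\[
Y(t)=E(t)+\frac12\sum_P\Phi^j_Px_P(t).
\]
At every time of the epoch, \eqref{eq:D} gives $D\ge\sum_P|P|^2v_P^2$. By Cauchy--Schwarz,
\[
Y(t)-Y(t+1)\ge D-\tfrac12\sqrt{W_jD}\ge-W_j/16 .
\]
At an $F$-quiet time whose vector has index at least $j$, the middle expression is at least $D/4$, by \eqref{eq:W}. So the increases of $Y$ during the epoch add up to at most $W_j\tau_{<j}/16$, where $\tau_{<j}=\tau_0+\dots+\tau_{j-1}$.

For $\delta$ an integer power of $2$, let $\mathcal G_\delta$ be the set of $F$-quiet times with vector $\boldsymbol\Phi^j$ and $\delta\le D<2\delta$. It is empty unless $2W_j/9\le\delta\le1$. By Lemma~\ref{lem:energy}, its members are $M$-quiet for $M=\min(F,C_3n\sqrt\delta)$, with a suitable constant $C_3$. By \eqref{eq:integer}, \eqref{eq:Aapprox} and Lemma~\ref{lem:levels}, the intervals $[Y(t)-\delta/4,Y(t)]$ with $t\in\mathcal G_\delta$ all lie in a set of measure
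\[
O\big(M^2(M\delta^{1/4}+F^2\delta^{1/2})\big).
\]
The function $Y$ descends through each of these intervals in the corresponding step. It crosses any level downward at most once more than it crosses it upward. Integrating this over the levels in the set gives
\[
|\mathcal G_\delta|=O\big(M^3\delta^{-3/4}+M^2F^2\delta^{-1/2}+W_j\tau_{<j}/\delta\big).
\]

Now sum over $\delta$. The first two terms decay geometrically on both sides of $\delta=F^2/(C_3n)^2$, and the third sums to $O(\tau_{<j})$. So
\[
\tau_j=O\big((nF)^{3/2}+nF^3+\tau_{<j}\big).
\]
There are $O(1)$ indices $j$, and $nF^3\le(nF)^{3/2}$. Hence the epoch has length $O((nF)^{3/2}+\tau_0)$. Summing over the epochs and using Lemma~\ref{lem:quiet}, the number of active times is $O(n^{3/2}F^2+n^2/F)=O(n^{11/6})$.
\end{proof}

\section{Slowing down the dynamics}
Both examples below are symmetric about the origin, and the dynamics preserve this symmetry. We describe only the left half.

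\subsection{A superlinear example with uniform weights}
In the first example, a single agent $J$ comes within range of $K$ small clusters, one after another. Each new contact restores the tension lost as the heavy endpoints approach each other.

\begin{theorem}\label{thm:lower}
If $f\equiv1$ and $L\ge9$, then $T_f(n,L)=\Omega(n^{5/4})$.
\end{theorem}
\begin{proof}
Let $\beta$ be a large fixed multiple of $15$, and let $K$ be large in terms of $\beta$. In this proof, constants in $O(\cdot)$ do not depend on $\beta$. Put
\[
N=\beta^2K(K+1)/2,\qquad b=N-\beta(K+2)/3+6\beta/5,\qquad\rho=\beta/N .
\]
Then $\beta K=O(\sqrt N)$ and $b=N+O(\sqrt N)$. From left to right, the clusters and their sizes are
\[
\begin{array}{cccccccc}
P&H&B&J&Q_0&Q_1&\cdots&Q_K\\
\lfloor N^2/(2\beta)\rfloor&1&b&1&b&\beta&\cdots&\beta .
\end{array}
\]
Let $Q=\bigcup_iQ_i$, let $q$ be its mean opinion, and let $Q'_i$ and $Q'$ be the mirror images. Let $k$ be the largest index for which $J$ is adjacent to $Q_k$. Define $u,\sigma',\sigma,w$ by
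\begin{align*}
x_B-x_P&=1+(1+u)\rho,& x_J-x_B&=1-(1-\sigma')\rho,\\
q-x_J&=1-(k+1-\sigma)\rho,& -2q&=1+(K+w+\tfrac15)\rho .
\end{align*}
Put $s=(\sigma+\sigma')/2$ and $S=u+2s+w/2$. Adding up the distances from $P$ to the origin shows that
\begin{equation}\label{eq:conserved}
S-k+x_P/\rho\quad\text{is constant.}
\end{equation}

Start with $x_H=x_P+2\rho$, $x_{Q_i}=x_{Q_0}+i\rho$, $k=0$ and $u=\sigma'=\sigma=w=1/2$. Let $\xi=10^{-3}$. We show by induction that, while $k\le K-2$, the following hold with an absolute constant $C_0$:
\begin{enumerate}
\item[(I1)] $|x_H-x_P-2\rho|\le1/N$, and $|x_{Q_i}-q-i\rho|\le C_0/N$ for all $i$;
\item[(I2)] $u,w\in[-0.02,0.63]$, $s\le0.6$ and $S\le1.96$;
\item[(I3)] either $|\sigma-\sigma'|\le\xi$, or $k$ has just increased and $|\sigma-1|,|\sigma'|\le4\xi$.
\end{enumerate}
They hold initially, since $q-x_{Q_0}=1/|Q|$. We choose $\beta$ so large that $C_0/\beta$ and all the errors $O(1/\beta)$ below are at most $\xi$.

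\emph{The graph.} Assume (I1)--(I3). Since $J$ is not adjacent to $Q_{k+1}$, we have $\sigma\ge-\xi$, and so $s\ge-3\xi/2$. The clusters $P,H,B,J$ form a path, $J$ is adjacent to $Q_0,\dots,Q_k$, and $Q$ is a clique. The cluster $Q_i$ is adjacent to $Q'_j$ exactly when $i+j\ge K+1$. The left half has no other edges between clusters.

There are $N$ edges between $Q$ and $Q'$, and the mean of $i+j-K$ over them is $(K+2)/3$. Their total length is therefore
\[
N+\beta(w+\tfrac15)-\beta(K+2)/3+O(1).
\]
The edges between $J$ and $Q$ have total length $b-(k+1-\sigma)\beta+k\beta+O(1)$. Altogether, the total lengths across the links $HB$, $BJ$, $JQ$ and $QQ'$ are
\begin{equation}\label{eq:tension}
b-\beta+\beta y+O(1),\qquad\text{with }y=u,\ \sigma',\ \sigma,\ w\text{ respectively.}
\end{equation}

\emph{One step.} A superscript $+$ denotes the next time. An agent $a\in Q_i$ satisfies
\begin{equation}\label{eq:Q}
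x_a^+-q=\frac1{d_a}\sum_{j\in\N_a\setminus Q}(x_j-q),\qquad d_a=|Q|+i\beta+O(1).
\end{equation}
The sum has $i\beta$ terms equal to $1+O(N^{-1/2})$ and at most one other bounded term. So $x_a^+-q=i\rho+O(1/N)$. For large $K$, the constant here does not depend on $C_0$.

If the edge from $a$ to $j$ has length $r$, then $(x_j-q)|Q|/d_a$ equals $r+O(1/N)$ for $j\in Q'$. For $j=J$, it equals $-r+O(1/N)$ when $i=0$, and $-r+O(N^{-1/2})$ for the $O(\sqrt N)$ other agents. Averaging \eqref{eq:Q} over $Q$ and using \eqref{eq:tension}, we obtain the first of the following formulas. The other two follow directly from \eqref{eq:tension}:
\[
q^+-q=\frac\rho N\big(w-\sigma+O(1/\beta)\big),\quad v_B=\frac\rho N\big(\sigma'-u+O(1/\beta)\big),\quad v_J=\frac\rho2\big(\sigma-\sigma'+O(1/\beta)\big).
\]
Also $0<v_P\le5\beta\rho/N^2$, and
\[
x_H^+-x_P=\frac{(x_H-x_P)+b(x_B-x_P)}{|P|+1+b}=2\rho\big(1+O(N^{-1/2})\big).
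\]
Thus (I1) holds at the next time, for a suitable $C_0$. Keeping the old value of $k$ for the moment, we have $|\sigma^+-\sigma'^+|\le\xi$ and
\[
u^+-u=\frac{\sigma'-u+\xi_1}N,\qquad w^+-w=\frac{2(\sigma-w+\xi_2)}N,\qquad s^+-s=\frac{u+w-2s+\xi_3}{2N},
\]
where each $|\xi_i|\le\xi$.

\emph{Closing the induction.} We always have $\sigma'\in[-0.01,0.61]$, so $u$ stays in $[-0.02,0.62]$. The same bounds hold for $\sigma$, except just after an increase of $k$, when $w$ rises by at most $3/N$. Hence $-0.02\le w^+\le0.62+3K/N\le0.63$. If $s\ge0.59$, then $u+w=S-2s+w/2\le1.095$, so $s$ decreases. Thus $-2\xi\le s^+\le0.6$.

It follows that $J$ stays adjacent to $Q_k$ and is not adjacent to $Q_{k+2}$. If $k$ is unchanged, then $S$ decreases by \eqref{eq:conserved}. If $J$ has reached $Q_{k+1}$, then $\sigma^+\le\xi$, so $|\sigma^+|,|\sigma'^+|\le4\xi$. Increasing $k$ adds $1$ to $\sigma^+$. After this change, $s\le1/2+4\xi$ and $S\le0.945+1+8\xi\le1.96$. So (I2) and (I3) persist.

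By \eqref{eq:conserved}, $k\le1+5\beta t/N^2$ at time $t$. Therefore $P$ keeps moving for at least $(K-3)N^2/(5\beta)=\Theta(K^5)$ steps. The profile has $\Theta(K^4)$ agents and spread $7+o(1)$. Given $n$, take $K$ as large as possible and put the remaining agents in one isolated cluster.
\end{proof}

\subsection{A weight with quadratic convergence time}
The second example shows that (iii$'$) cannot be replaced by (iii) in Theorem~\ref{thm:main}(a).

\begin{proposition}\label{prop:flat}
Let $f(x)$ equal $1$ on $[0,\frac14]$, $1/(4x)$ on $[\frac14,\frac12]$, and $\frac12$ on $[\frac12,1]$. Then $f$ satisfies (i)--(iii), and $T_f(n,L)=\Theta(n^2)$ for every fixed $L\ge4$.
\end{proposition}
\begin{proof}
The assumptions are immediate, and Lemma~\ref{lem:energy} gives the upper bound. For $m\ge10$, put $V=1/(m^2+2m+13)$. Take clusters $P,H,B$ of sizes $m,1,2$ with
\[
x_H-x_P=(m+1)V,\qquad x_B-x_H=1-10V,\qquad x_B=-1/4 .
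\]
With their mirror images they form a path. While $x_B\le-1/8$, the middle edges have $g=1/4$, so
\[
v_P=V,\qquad v_H=\frac{1-10V-m(m+1)V}{m+3}=V,\qquad v_B=\frac{\frac12-\frac12(1-10V)}5=V .
\]
The left half thus moves rigidly for at least $1/(8V)$ steps. This uses $2m+6$ agents, and for odd $n$ we add one isolated agent.
\end{proof}

\section{Discussion}
On a fixed interval at least nine radii long, the worst-case convergence time of the original HK model lies between $\Omega(n^{5/4})$ and $O(n^{11/6})$. It is thus neither linear nor quadratic in the number of agents. For non-uniform weights the answer depends on the shape of $f$. It is subquadratic under (i), (ii) and (iii$'$), while a flat piece of $xf(x)$ can make it quadratic.

We have not determined the exact exponent for $f\equiv1$. The saving $c$ in Theorem~\ref{thm:main}(a) is small and has not been optimized. Its dependence on $L$ comes from counting all possible types, and it would be interesting to remove it. All our upper bounds treat $L$ as a constant. When $L$ is of order $n$, the cubic bound is tight for the original model~\cite{YG}.

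\end{document}
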